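# THE APPROXIMABILITY OF HIERARCHICAL OVERLAPPING CLUSTERING BY k-ULTRAMETRICS

Claude

*Autonomous unpublished manuscript*

*Summary.* We study how closely, in polynomial time, a dissimilarity measure on $n$ objects can be fitted by a $k$-ultrametric in the $\ell_p$ norm, for fixed $k\ge2$ and fixed rational $p\ge1$. For $k=2$ we give an algorithm with approximation ratio $O(n^{1/p})$ and prove that ratio $n^{1/p-\varepsilon}$ is impossible unless P = NP. For $k\ge3$ we prove that ratio $n^{2/p-\varepsilon}$ is impossible unless P = NP. This matches the exponent attained by the classical method of Jardine and Sibson.

## I. INTRODUCTION

A hierarchical clustering of a finite set is described by an ultrametric. Jardine and Sibson [12] allowed two clusters of one level to share up to $k-1$ objects. The resulting dissimilarities are the $k$-ultrametrics, and the basic computational task is to find one that is close to the data.

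Křivánek [14] raised the question of the complexity of this task. His reduction shows that recognizing $k$-ultrametrics is coNP-complete when $k$ is part of the input. For fixed $k$ recognition is easy, and the difficulty lies in the fitting. Barthélemy and Brucker [5] proved NP-hardness of exact $\ell_p$ fitting for several overlapping models, among them that of Jardine and Sibson.

For $k=1$ good approximate solutions can be found. Ailon and Charikar [1] obtained the ratio $O((\log n\log\log n)^{1/p})$, and Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [9] obtained a constant ratio for $p=1$.

For $k\ge2$ the only earlier guarantee we know is $O(n^{2/p})$. It follows from the behaviour of the Jardine–Sibson method in the maximum norm, cf. [8]. The closest lower bound is due to Bliznets, Cygan, Komosa and Pilipczuk [7]. It concerns the related problem of destroying all induced copies of $K_{k+2}-e$ in a graph by deleting edges. For $k\ge3$ they exclude ratios of the form $2^{\log^{1-\varepsilon}n}$.

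In this paper we determine the exponent of the best polynomial-time ratio for every fixed $k\ge2$ and rational $p\ge1$, assuming P ≠ NP.

| | ratio attained | ratio impossible unless P = NP |
|---|---|---|
| $k=2$ | $O(n^{1/p})$, Theorem 1 | $n^{1/p-\varepsilon}$, Theorem 2 |
| $k\ge3$ | $O(n^{2/p})$, classical | $n^{2/p-\varepsilon}$, Theorem 3 |

For the total absolute error, the exponent is therefore 0 for disjoint clusters, 1 when clusters may share one object, and 2 for every larger fixed overlap. Both lower bounds hold for metrics with only three nonzero values.

The difference between $k=2$ and $k=3$ has a combinatorial cause. For $k=2$, any pair that is forced into a cluster is already forced by $O(n)$ of the given pairs (Lemma 2). For $k=3$, a computation of nearly quadratic size can be placed on $n$ objects.

## II. BACKGROUND

Let $X$ be a set of $n\ge2$ objects. We regard a *dissimilarity measure* on $X$ as a positive rational function on the unordered pairs of distinct objects. Norms are taken over these pairs. A dissimilarity measure $\delta$ is a *$k$-ultrametric* if, within every set of $k+2$ objects, the largest value of $\delta$ occurs at least twice. This is equivalent to inequality (1) of [14].

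A graph on $X$ is identified with its edge set. We call it *$k$-closed* if no $k+2$ vertices span exactly one non-edge. Write $[\delta\le t]$ for the graph of all pairs $e$ with $\delta(e)\le t$. Then $\delta$ is a $k$-ultrametric if and only if every graph $[\delta\le t]$ is $k$-closed.

Each graph $G$ lies in a least $k$-closed graph $\operatorname{cl}G$. It is obtained by adding forced edges one at a time, which takes polynomial time for fixed $k$. The Jardine–Sibson method returns the *subdominant*
$$(\operatorname{sub}d)(e)=\min\{t: e\in\operatorname{cl}[d\le t]\}.$$
It is a $k$-ultrametric, and $\operatorname{sub}d\le d$.

We consider the following problem for a fixed integer $k$ and a fixed rational $p\ge1$.

**Problem $\mu_{k,p}$.** *Instance:* A dissimilarity measure $d$ on $X$.
*Task:* Find a $k$-ultrametric $\delta$ on $X$ with $\|d-\delta\|_p$ as small as possible.

Let $\operatorname{opt}$ be the infimum of this error. An algorithm has *ratio* $\rho$ if its error is always at most $\rho\cdot\operatorname{opt}$. The next fact is standard, cf. [8].

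**Lemma 1.** *Let $\Delta=\|d-\operatorname{sub}d\|_\infty$. Then*
$$\Delta/2\le\operatorname{opt}\le\|d-\operatorname{sub}d\|_p\le n^{2/p}\Delta .$$
*In particular, the Jardine–Sibson method has ratio $2n^{2/p}$.*

*Proof.* Let $\delta$ be a $k$-ultrametric and $\lambda=\|d-\delta\|_\infty$. The $k$-closed graph $[\delta\le t+\lambda]$ contains $[d\le t]$, and hence its closure. So $\delta\le\operatorname{sub}d+\lambda$, which gives $\Delta\le2\lambda\le2\|d-\delta\|_p$. The other inequalities are immediate. □

We shall often use one consequence of the definition:

(1) *In a 2-closed graph, a vertex outside a clique that has two neighbours in it is adjacent to the whole clique.*

## III. RESULTS

We begin with the algorithm for $k=2$. Its basis is a refinement of the clique-merging description of the 2-closure due to Balogh, Bollobás and Morris [3]. We show that it suffices to merge cliques with at most three common vertices.

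**Lemma 2.** *Let $k=2$ and $f\in\operatorname{cl}G$. Then $f\in\operatorname{cl}W$ for some $W\subseteq G$ with $|W|<6n$.*

*Proof.* Let $\mathcal S$ be the least family of subsets of $X$ that contains the edges of $G$ and obeys two rules.

(A) If $A,B\in\mathcal S$, neither contains the other, and $|A\cap B|\in\{2,3\}$, then $A\cup B\in\mathcal S$.

(B) If the pairwise intersections of $A,B,C\in\mathcal S$ are three distinct singletons, then $A\cup B\cup C\in\mathcal S$.

In both rules the union is strictly larger than each of its parts.

*Step 1.* Put $g(2)=1$, $g(3)=3$ and $g(s)=6(s-3)$ for $s\ge4$. We show by induction that each member of $\mathcal S$ of size $s$ is a clique in the closure of at most $g(s)$ edges of $G$.

By (1), two cliques of a 2-closed graph with two common vertices together form a clique. The same holds for three cliques as in (B), because the three intersection vertices form a triangle that shares two vertices with each. So we may take the union of the edge sets used for the parts, and it remains to count.

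In (A), let the parts have sizes $a,b$. If they share two vertices, then $a,b\ge3$ and
$$g(a)+g(b)\le6(a+b-6)+6=6(s-3).$$
If they share three, then $a,b\ge4$ and $g(a)+g(b)=6(s-3)$.

In (B), the sizes satisfy $a+b+c=s+3$. If all three equal 2, we use $3=g(3)$ edges. Otherwise $s\ge4$ and
$$g(a)+g(b)+g(c)\le6(a+b+c-9)+3+7+7<6(s-3).$$

*Step 2.* Let $A$ be an inclusion-maximal member of $\mathcal S$. We claim that every $B\in\mathcal S$ with $|A\cap B|\ge2$ lies in $A$.

Take a smallest counterexample $B$. It is not an edge, so it arises by one of the rules. Each of its parts either lies in $A$ or meets $A$ in at most one vertex. If no part lies in $A$, then $|A\cap B|\le3$. Rule (A) then applies to $A$ and $B$, contrary to the maximality of $A$.

So some part $B_1$ lies in $A$. If $B$ arises by (A), its other part has two vertices in $A$, and hence $B\subseteq A$. Thus $B=B_1\cup B_2\cup B_3$ arises by (B). Let $x$ be the common vertex of $B_2$ and $B_3$. If $x\in A$, both parts have two vertices in $A$, and again $B\subseteq A$. If $x\notin A$, each of them meets $A$ only in the vertex it shares with $B_1$. Then (B) applies to $A,B_2,B_3$, contrary to maximality. The claim follows.

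*Step 3.* Let $H$ consist of all pairs contained in members of $\mathcal S$. By Step 2, each edge of $H$ lies in exactly one maximal member. Each triangle of $H$ also lies in a maximal member, since otherwise (B) would apply to the three maximal members containing its edges. Hence two triangles with a common edge lie in the same member, and $H$ is 2-closed.

As $G\subseteq H$, we get $f\in H$. Now apply Step 1 to a member containing $f$. □

**Theorem 1.** *For every fixed rational $p\ge1$, the problem $\mu_{2,p}$ has a deterministic polynomial-time algorithm with ratio $2(12n)^{1/p}$.*

*Proof.* We combine Lemma 2 with the greedy method for covering problems, cf. [13].

Compute $\Delta$ as in Lemma 1. If $\Delta=0$, return $d$. Otherwise put $\beta=(\Delta/2)^p/n^2$. For an integer $c\ge0$ let $\tau(c)$ be a rational number with
$$(c\beta)^{1/p}\le\tau(c)\le2(c\beta)^{1/p}.$$
For $c>0$ one can take $\Delta$ times a suitable power of 2. Give each pair $e$ a counter $c_e=0$, and repeat the following round.

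1. Put $d^+(e)=d(e)+\tau(c_e)$ and $u=\operatorname{sub}d^+$.
2. If $u(e)\ge d(e)-\tau(c_e)$ for all $e$, return $u$.
3. Otherwise choose $f$ with $t:=u(f)<d(f)-\tau(c_f)$. By deleting edges one at a time, find an inclusion-minimal $W\subseteq[d^+\le t]$ with $f\in\operatorname{cl}W$. Increase the counters of all pairs in $W\cup\{f\}$ by one.

Lemma 2, applied to $W$ itself, shows that a round increases at most $6n$ counters.

Let $\delta$ be any 2-ultrametric, and put $b_e=\lceil|d(e)-\delta(e)|^p/\beta\rceil$. Whenever step 3 is reached, some $e\in W\cup\{f\}$ has $c_e<b_e$. Indeed, otherwise $|d(e)-\delta(e)|\le\tau(c_e)$ on all these pairs. Then $W\subseteq[\delta\le t]$, so $\delta(f)\le t<d(f)-\tau(c_f)$, a contradiction.

Hence each execution of step 3 increases $\sum_e\min(c_e,b_e)$. The number $I$ of these executions is therefore at most $\sum_e b_e$. Taking the infimum over $\delta$ and using Lemma 1, we obtain
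$$I\le\operatorname{opt}^p/\beta+n^2\le2\operatorname{opt}^p/\beta\le2^{p+1}n^4 .$$
So the running time is polynomial. The output satisfies $|d(e)-u(e)|\le\tau(c_e)$ for all $e$, whence
$$\|d-u\|_p^p\le2^p\beta\sum_ec_e\le2^p\beta\cdot6nI\le2^p\cdot12n\cdot\operatorname{opt}^p.\qquad\square$$

For the lower bounds we need three auxiliary lemmas. The first concerns *monotone circuits*, built from binary AND and OR gates without constants. A circuit *accepts* a set of inputs if it outputs 1 when exactly these inputs are 1.

The gap of Dinur and Safra [10] is too small for our purpose, so we prove the version we need. The use of expanding graphs for such gaps goes back to Umans [18], and hashing inside monotone circuits was used by Marx [16]. The code below and the argument for (2) are taken from Guruswami, Umans and Vadhan [11], who build on the codes of Parvaresh and Vardy.

**Lemma 3.** *Fix $0<\eta<1$. From a 3-CNF formula $\Phi$ one can construct in polynomial time a monotone circuit with $m$ inputs and $m^{O(1)}$ gates such that:*

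(i) *if $\Phi$ is satisfiable, some set of at most $m^\eta$ inputs is accepted;*

(ii) *otherwise every accepted set has at least $m^{1-\eta}$ inputs.*

*The number $m$ can be made larger than any prescribed constant.*

*Proof.* Remove repeated clauses. Add dummy variables so that the number of variables is $\nu=2\cdot3^l$, above any prescribed constant. The polynomial $E=Y^\nu+Y^{\nu/2}+1$ is irreducible over $\mathbb F_2$ [15]. Identify truth assignments with polynomials $w\in\mathbb F_2[Y]$ of degree less than $\nu$.

Let $\kappa=\lceil2/\eta\rceil$. Let $h$ be the least power of 2 with $h\ge(2\kappa\nu)^\kappa$, and $q$ the least power of 2 with $q\ge\kappa\nu h$. Put $m=q^\kappa$ and $K=h^\kappa$. Then $m$ is polynomial in $\nu$. Since $\nu\le q\le h^{1+1/\kappa}$, we have
$$\nu q\le m^\eta,\qquad m^{1-\eta}\le K\le m .$$

For $0\le j<\kappa$ put $w_j=w^{h^j}\bmod E$. For $y\in\mathbb F_q$ put
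$$\gamma_y(w)=(w_0(y),\dots,w_{\kappa-1}(y))\in\mathbb F_q^\kappa .$$
These maps are $\mathbb F_2$-linear, because $h$ is a power of 2. For $T\subseteq\mathbb F_q^\kappa$ let $L(T)$ be the set of all $w$ with $\gamma_y(w)\in T$ for every $y$. We have
$$|T|<K\ \Longrightarrow\ |L(T)|<K.\tag{2}$$

To see this, choose a nonzero polynomial $Q$ over $\mathbb F_q$ in $\kappa$ variables, of degree less than $h$ in each, that vanishes on $T$. It exists because there are $K$ coefficients. For $w\in L(T)$, the polynomial $Q(w_0,\dots,w_{\kappa-1})$ has degree less than $q$ and vanishes on $\mathbb F_q$, so it is zero. Evaluate it at a root $\alpha$ of $E$ in an extension of $\mathbb F_q$. We find that $w(\alpha)$ is a root of $Q(Z,Z^h,\dots,Z^{h^{\kappa-1}})$, which is a nonzero polynomial of degree less than $K$. Since $w\mapsto w(\alpha)$ is injective, (2) follows.

The circuit has an input $x_a$ for each $a\in\mathbb F_q^\kappa$. Let $\mathbb F$ be the smallest field of characteristic 2 with more than $\nu(\nu+1)^2K^2$ elements. A *test* is one of the maps $\gamma_y$, or one of the maps $\pi_j$ that give the coefficient of $Y^j$. For $t,c\in\mathbb F$, a test $\varphi$, an element $a$ of its codomain, and $0\le i<\nu$, define
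$$P_0(t,c,\varphi,a)=1\iff c=0\text{ and }a=0,$$
$$A_i(t,c)=\bigwedge_{y\in\mathbb F_q}\ \bigvee_{a\in\mathbb F_q^\kappa}\bigl(P_i(t,c,\gamma_y,a)\wedge x_a\bigr),$$
$$P_{i+1}(t,c,\varphi,a)=\bigvee_{b\in\mathbb F_2}\bigl(A_i(t,c+bt^i)\wedge P_i(t,c+bt^i,\varphi,a+b\varphi(Y^i))\bigr).$$
Write $(j,b)$ for the literal "variable $j$ has value $b$". The output is
$$\bigwedge_{t\in\mathbb F}\ \bigvee_{c\in\mathbb F}\ \bigwedge_{C\in\Phi}\ \bigvee_{(j,b)\in C}P_\nu(t,c,\pi_j,b).$$

Replace the constant 1 by the OR of all inputs and the constant 0 by their AND. This changes no value unless the input set is empty or full, and the empty set is now rejected. The circuit has $m^{O(1)}$ binary gates.

Suppose that $w$ satisfies $\Phi$. Let $w^{(i)}$ consist of the terms of $w$ of degree less than $i$, and put $T=\{\gamma_y(w^{(i)}):0\le i<\nu,\ y\in\mathbb F_q\}$. By induction on $i$, all gates $P_i(t,w^{(i)}(t),\varphi,\varphi(w^{(i)}))$ and $A_i(t,w^{(i)}(t))$ have value 1. So $T$ is accepted, and $|T|\le\nu q$. This proves (i).

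Conversely, let $T$ be accepted, with $|T|<K$. By (2), the set
$$L^+=\{0\}\cup\{w+bY^i: w\in L(T),\ b\in\mathbb F_2,\ 0\le i<\nu\}$$
has at most $(\nu+1)K$ elements. Two distinct assignments agree at fewer than $\nu$ points of $\mathbb F$. So we can fix $t\in\mathbb F$ such that $w\mapsto w(t)$ is injective on $L^+$. We claim:

(3) *If $P_i(t,c,\varphi,a)=1$, then some $w\in L^+$ has $w(t)=c$ and $\varphi(w)=a$.*

This holds for $i=0$. Assume it for $i$. If $A_i(t,c)=1$, then for each $y$ some $w\in L^+$ has $w(t)=c$ and $\gamma_y(w)\in T$. By injectivity it is the same $w$ for all $y$, so $w\in L(T)$.

Now let $P_{i+1}(t,c,\varphi,a)=1$, and let $b$ index a true term. By the preceding paragraph, the unique $w\in L^+$ with $w(t)=c+bt^i$ belongs to $L(T)$. It also satisfies $\varphi(w)=a+b\varphi(Y^i)$. Then $w+bY^i\in L^+$ proves (3) for $i+1$.

Finally, take a value $c$ that makes the output true for our $t$. By (3), the unique $w\in L^+$ with $w(t)=c$ satisfies every clause. This proves (ii). □

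Next we pass to the constraint "not exactly one", which is also the starting point of [7]. A *system* is a finite set of variables together with a family of two- and three-element subsets, called *checks*. Its *size* is the number of variables and checks. A set $R$ of variables is *stopping* if no check contains exactly one element of $R$.

Let a system $\Psi$ have distinct distinguished variables $o,x_1,\dots,x_m$. Its *power* $\Psi^r$ consists of one copy $\Psi_\omega$ for each word $\omega$ over $\{1,\dots,m\}$ of length less than $r$. The variable $x_j$ of $\Psi_\omega$ is identified with the variable $o$ of $\Psi_{\omega j}$ whenever the latter copy exists. The *root* is the variable $o$ of the copy indexed by the empty word. Such self-composition is a standard way of amplifying gaps, cf. [2].

**Lemma 4.** *Fix $0<\eta<1$. There is a constant $r$ with the following property. From $\Phi$ one can construct in polynomial time a system $\Psi$ as above, of size at most $N^\eta$ where $N=m^r$, such that:*

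(i) *if $\Phi$ is satisfiable, some stopping set of $\Psi^r$ contains the root and meets at most $rN^\eta$ copies of $\Psi$;*

(ii) *otherwise every stopping set of $\Psi^r$ containing the root has at least $N^{1-\eta}$ elements.*

*Proof.* Take the circuit of Lemma 3, with output $o$ and inputs $x_1,\dots,x_m$. For each input or gate $v$ introduce variables $v,v^*$ and the check $\{v,v^*\}$.

To a gate $g=a\vee b$ assign the triple $(g,a,b)$. To a gate $g=a\wedge b$ assign the triples $(g,a,a)$ and $(g,b,b)$. For every triple $(g,a,b)$ introduce new variables $y,z$ and the checks
$$\{g,y,z\},\qquad\{y,a,a^*\},\qquad\{z,b,b^*\}.$$

A stopping set containing $g$ contains $y$ or $z$, and hence $a$ or $b$. By induction along the circuit, the inputs in any stopping set containing $o$ form an accepted set.

Conversely, let $T$ be accepted. Take all nodes of value 1 and their starred copies. In each triple, take $y$ if $g=a=1$, and take $z$ if $g=b=1$. This gives a stopping set $R_T$ that contains $o$ and whose set of inputs is $T$.

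The size of $\Psi$ is $m^{O(1)}$, which is at most $m^{\eta r}$ for a large constant $r$.

In case (i), take an accepted $T$ with $|T|\le m^\eta$. Use $R_T$ in the root copy and, recursively, in each copy whose variable $o$ has been chosen. Use the empty set in all other copies. At most $\sum_{i<r}m^{\eta i}\le rN^\eta$ copies are met.

In case (ii), a stopping set that contains the variable $o$ of a copy contains at least $m^{1-\eta}$ of its variables $x_j$. Apply this on all $r$ levels. □

The last lemma translates graphs into dissimilarities. For graphs $G_0\subseteq G_1$ on $X$ put
$$D(G_0,G_1)=\min\{|H\,\triangle\,G_1| : H\text{ is }k\text{-closed},\ H\supseteq G_0\}.$$

**Lemma 5.** *Let $G_0$ be $k$-closed. Let $d$ equal $n^2$ on $G_0$, $2n^2-1$ on $G_1\setminus G_0$, and $2n^2$ elsewhere. Then $d$ is a metric, and $D=D(G_0,G_1)$ satisfies*
$$2^{-p}D\le\operatorname{opt}^p\le D .$$

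*Proof.* All values lie between $n^2$ and $2n^2$, so $d$ is a metric. Replacing $G_1$ by an optimal $H$ in the definition of $d$ gives a $k$-ultrametric $\delta$ with $\|d-\delta\|_p^p=D$.

Conversely, let $\delta$ be any $k$-ultrametric and $H=[\delta\le2n^2-\frac12]$. If $G_0\not\subseteq H$, a single pair has error at least $n^2-\frac12\ge\max(D,1)$. Otherwise $H\triangle G_1$ has at least $D$ pairs, each with error at least $\frac12$. □

Thus an algorithm with ratio $\rho$ estimates $D$ within the factor $(2\rho)^p$. In the next two proofs $\Psi$, $r$ and $N$ are as in Lemma 4, and $m$ is large. Implied constants may depend on $\eta$ and $k$.

**Theorem 2.** *Fix a rational $p\ge1$ and $\varepsilon>0$. Unless P = NP, the problem $\mu_{2,p}$ has no polynomial-time algorithm with ratio $n^{1/p-\varepsilon}$. This holds even for metrics with values in $\{n^2,2n^2-1,2n^2\}$.*

*Proof.* Let $C$ consist of the variables of $\Psi^r$, the checks of $\Psi^r$, two vertices $a,b$, and $2N$ further vertices called leaves. Put $\ell=|C|$. Let $X=C\cup Z$, where $Z$ is a set of $N$ new vertices. Then $n=O(N^{1+\eta})$. The graph $G_0$ joins

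- $a$ to every variable;
- every check to its variables, and every two-element check also to $b$;
- $a$ to $N$ of the leaves, and $b$ to the other $N$;
- every vertex of $Z$ to the root and to $b$.

This graph is bipartite: one class consists of the variables, $b$, and the leaves of $a$. In particular it is 2-closed. Let $G_1$ be $G_0$ together with all pairs in $C$.

Suppose that $\Phi$ is satisfiable, and let $R$ be the stopping set of Lemma 4(i). Let $U$ consist of $R$ and the checks meeting $R$, so that $|U|\le rN^{2\eta}$. Let $H$ be $G_0$ together with all pairs in $Q=C\setminus U$.

Every vertex outside $Q$ has at most one neighbour in $Q$. For a variable in $R$ this neighbour is $a$, and for a vertex of $Z$ it is $b$. A check in $U$ has three neighbours, of which at least two lie in $R$. Since $G_0$ has no triangle, all triangles of $H$ lie in the clique $Q$. So $H$ is 2-closed, and
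$$D\le r\ell N^{2\eta}.\tag{4}$$

Now suppose that $\Phi$ is unsatisfiable. We show that
$$D\ge\ell N^{1-\eta}/100.\tag{5}$$
Assume that a 2-closed graph $H\supseteq G_0$ differs from $G_1$ in fewer pairs. Call a vertex *heavy* if it lies in at least $\ell/10$ pairs of $H\triangle G_1$, and *light* otherwise. There are fewer than $N^{1-\eta}/5\le\ell/10$ heavy vertices.

Hence two light vertices of $C$ are adjacent in $H$. Let $Q$ be a maximal clique of $H$ containing them. By (1), every vertex with two neighbours in $Q$ belongs to $Q$. In particular, $Q$ contains their common neighbours, so $|Q\cap C|\ge4\ell/5$. It follows that every light vertex of $C$ has two neighbours in $Q$ and so lies in $Q$. It also follows that every vertex of $Z\cap Q$ is heavy.

Each of $a,b$ has at least two light leaves, so $a,b\in Q$. The root is not in $Q$, since otherwise all $N$ vertices of $Z$ would be in $Q$.

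Let $R$ be the set of variables outside $Q$. Suppose that a check contains exactly one variable $x\in R$. The check has two neighbours in $Q$, so it lies in $Q$. Then $x$ has two neighbours in $Q$, namely the check and $a$, which is impossible. Thus $R$ is a stopping set containing the root. All its elements are heavy, which contradicts Lemma 4(ii). This proves (5).

The quotient of the bounds (5) and (4) is
$$\Omega(N^{1-3\eta})=\Omega\bigl(n^{(1-3\eta)/(1+\eta)}\bigr).$$
For small $\eta$ the exponent exceeds $1-p\varepsilon$. By Lemma 5, an algorithm with ratio $n^{1/p-\varepsilon}$ would decide whether $\Phi$ is satisfiable. □

For $k\ge3$ we represent variables by edges, and we must place $\Psi^r$ on about $\sqrt N$ vertices without creating unintended cliques. Balogh, Kronenberg, Pokrovskiy and Szabó [4] used Behrend's sets to pack a long chain of 5-cliques in this way. We pack a tree of copies of an arbitrary system.

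**Theorem 3.** *Fix $k\ge3$, a rational $p\ge1$ and $\varepsilon>0$. Unless P = NP, the problem $\mu_{k,p}$ has no polynomial-time algorithm with ratio $n^{2/p-\varepsilon}$. This holds even for metrics with values in $\{n^2,2n^2-1,2n^2\}$.*

*Proof.* We first treat $k=3$.

*Step 1. An index graph.* We use the construction of Ruzsa and Szemerédi [17]. For large $m$ it gives, in time polynomial in $m$, a tripartite graph with parts $V_1,V_2,V_3$ of size at most $m^{1/2+\eta}$. This graph is the union of $m$ edge-disjoint triangles $v_1(j)v_2(j)v_3(j)$, and it has no other triangle. (Take $m$ of the triples $(x,x+y,x+2y)$, where $1\le x\le L$ and $y$ ranges over Behrend's set [6] of $L^{1-o(1)}$ integers in $[1,L]$ without a three-term progression.)

For a word $\omega=j_1\dots j_i$ put $v_\sigma(\omega)=v_\sigma(j_1)\dots v_\sigma(j_i)\in V_\sigma^i$. Arguing letter by letter, we obtain two properties.

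(6) Any two of $v_1(\omega),v_2(\omega),v_3(\omega)$ determine $\omega$.

(7) Let $u_\sigma\in V_\sigma^i$ for $\sigma=1,2,3$. If every two of the equations $v_\sigma(\omega)=u_\sigma$ have a common solution $\omega$, then all three do.

*Step 2. A graph $F$ for one copy of $\Psi$.* Its vertices have colours 1, 2, 3, and adjacent vertices may have the same colour. Certain 5-cliques, each with colours $1,1,2,2,3$, are called *blocks*.

(a) Each variable $x$ has an edge $e(x)$ with ends of colours 1 and 2. We take $e(x_j)=v_1(j)v_2(j)$. For every other variable we use two new vertices. Write $e(o)=o_1o_2$.

(b) Each check has a block on five new vertices. Among its four edges with colours 1 and 2 we choose a different one for each variable of the check, and call it the *port* of that variable.

(c) For each occurrence of a variable $x$ in a check we add a *link*, which is an edge on two new vertices of colours 1 and 2. We also add two new vertices of colour 3. The first forms a block with $e(x)$ and the link. The second forms a block with the link and the port.

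The edge $e(x)$ and all links and ports of $x$ receive the *label* $x$. All other edges are *fixed*. Thus a block from (c) has exactly two labelled edges, and their labels are equal. The labelled edges of a block from (b) correspond to the variables of its check.

The ends of $e(o),e(x_1),\dots,e(x_m)$ are called *terminals*. No other edge joins two terminals.

By construction, two blocks share at most two vertices. Moreover, every clique of $F$ with at least three vertices lies in a block. Indeed, if it contains a vertex added in (c), it lies in the union of the two blocks of that occurrence, and no edge joins their parts outside the link. Otherwise it lies in the graph built in (a) and (b), which is a disjoint union of a bipartite graph and blocks.

*Step 3. A graph $G$ for $\Psi^r$.* For $0\le i<r$, *layer $i$* has the vertices $(v,u)$, where $v$ is a vertex of $F$, $\sigma$ is its colour, and $u\in V_\sigma^i$. The vertex $(v,u)$ has colour $\sigma$, and it is a terminal if $v$ is. Each word $\omega$ of length $i$ gives a copy $F_\omega$ of $F$ under the map $v\mapsto(v,v_\sigma(\omega))$. The edges of the layer are those of all these copies.

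Now glue consecutive layers. If $v\in V_\sigma$ is an end of some $e(x_j)$, identify $(v,u)$ in layer $i$ with $(o_\sigma,uv)$ in layer $i+1$. Call the resulting graph $G$. It has $O(N^\eta m^{(1/2+\eta)r})=O(N^{1/2+2\eta})$ vertices.

The gluing identifies $e(x_j)$ in $F_\omega$ with $e(o)$ in $F_{\omega j}$. These are exactly the edges that either layer has on their common vertices. Hence each layer is an induced subgraph of $G$. By (6), an edge with ends of different colours belongs to only one copy within a layer. So the labelled edges of $G$ have well-defined labels among the variables of $\Psi^r$, and none of them coincides with a fixed edge.

The blocks of $G$ are the blocks of all the copies. We claim:

(8) *Every clique $S$ of $G$ with at least three vertices lies in exactly one block.*

The terminals induce a bipartite graph, so $S$ contains a non-terminal. This vertex belongs to just one layer, and therefore $S$ is a clique of that layer. The first coordinates of the vertices of $S$ are distinct and form a clique of $F$. So they lie in a unique block of $F$, and they have at least two colours.

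Adjacent vertices of the same colour have the same second coordinate. Thus $S$ determines one word $u_\sigma$ for each colour $\sigma$ that it uses. Every two of the equations $v_\sigma(\omega)=u_\sigma$ have a common solution, since $S$ has an edge between the two colours. By (6) and (7), $S$ lies in exactly one copy $F_\omega$. This proves (8).

Five vertices with exactly one non-edge form two 4-cliques with a common triangle. By (8), in any subgraph of $G$ these lie in one block. Consequently:

(9) *A subgraph of $G$ is 3-closed if and only if it omits exactly one edge from no block.*

*Step 4. The instance.* Let $ab$ be the edge $e(o)$ of the root copy. Add a vertex $c$ joined to $a$ and $b$. Add also a set $Z$ of $2\lceil\sqrt N\rceil$ vertices, each joined to $a,b,c$. Let $G_1$ be the resulting graph, and let $G_0$ be $G_1$ without its labelled edges. We still have $n=O(N^{1/2+2\eta})$.

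In a subgraph of $G_1$ that omits $ab$, no new vertex lies in a 4-clique. So criterion (9) remains valid for such subgraphs. Every block has at least two labelled edges, and hence $G_0$ is 3-closed.

Suppose that $\Phi$ is satisfiable, and take $R$ from Lemma 4(i). Delete from $G_1$ all edges with labels in $R$. The edge $ab$ is among them, and each block loses either no edge or at least two. The result is 3-closed and contains $G_0$. Therefore $D=O(N^{2\eta})$.

Suppose that $\Phi$ is unsatisfiable, and let $H\supseteq G_0$ be 3-closed. If $ab\in H$, then $abc$ is a triangle, and every two vertices of $Z$ must be adjacent in $H$. This gives at least $N$ edges outside $G_1$.

If $ab\notin H$, consider the labelled edges. The blocks from (c) force the edges with a given label to be all present in $H$ or all absent. The blocks from (b) force the absent labels to form a stopping set. This set contains the root, so it has at least $N^{1-\eta}$ elements. In both cases $|H\triangle G_1|\ge N^{1-\eta}$.

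The quotient of the two bounds on $D$ is
$$\Omega(N^{1-3\eta})=\Omega\bigl(n^{2(1-3\eta)/(1+4\eta)}\bigr).$$
For small $\eta$ the exponent exceeds $2-p\varepsilon$. Lemma 5 now proves the theorem for $k=3$.

*Step 5. Larger $k$.* A graph is $k$-closed if and only if adding a vertex adjacent to all others makes it $(k+1)$-closed, cf. [4]. Indeed, a forbidden set of $k+2$ vertices extends by the new vertex. Conversely, from a forbidden set of $k+3$ vertices we delete the new vertex if it is present, and otherwise any vertex outside the non-edge.

Add $k-3$ such vertices to both $G_0$ and $G_1$. Then $G_0$ is $k$-closed and $D$ is unchanged, so the same argument applies. □

## IV. CONCLUDING REMARKS

Theorems 1–3 and Lemma 1 determine the approximability of $\mu_{k,p}$ up to a factor $n^\varepsilon$, for all fixed $k\ge2$ and rational $p\ge1$, provided P ≠ NP. For $k\ge3$ no polynomial-time method has a better worst-case exponent than the subdominant.

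The three values in Theorem 3 cannot be reduced to two. Suppose that $d$ takes only the values $a<b$. Choose a maximal family of disjoint $(k+2)$-sets, each spanning exactly one non-edge of $[d\le a]$. Every $k$-ultrametric has error at least $(b-a)/2$ on some pair of each set. Assigning the value $b$ to all pairs that meet these sets gives a $k$-ultrametric and changes at most $(k+2)n$ pairs per set. So the ratio $2((k+2)n)^{1/p}$ is attainable for two-valued data. The exponent $2/p$ therefore comes from the interaction between levels, and it cannot be obtained from unweighted graph editing alone.

Our lower bounds use large differences in scale between consecutive values of $d$. It would be interesting to know how the best ratio depends on the quotient of the largest and the smallest such difference. We prove nothing here about pyramids, the other model considered in [14].
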